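\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Limits of Pontryagin's principle of stabilization\\ for nonlinear springs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nikitin's feedback design requires the control to be a function of the state on the Pontryagin extremals emitted from a level curve of a strict Lyapunov function. The paper tests this requirement on $\ddot x+g(x)=u$, $|u|\le k$, where $g$ is a smooth spring of positive stiffness and regular power growth, at least linear. For small $k$ and small level curves around a nondegenerate minimum there is a sharp threshold. The requirement holds in the whole plane if the supremum of the free frequency is less than $\pi/(\pi-2)$ times the frequency of small oscillations, and fails if it is greater. For superlinear springs, such as Duffing's, it fails for every $k$ and all sufficiently small level curves.
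\end{abstract}

\section{INTRODUCTION}

A feedback can be read off a family of extremals only if the extremals through a given state agree on the control. In \cite{Nikitin} Nikitin proposed to design stabilizers in this way. A local feedback is used in a small set $\{V\le\varepsilon\}$. Outside it the control is taken from the extremals that leave the set in reverse time, like rays from a source of light. Agreement of the rays is the hypothesis of \cite[Theorem 3.2]{Nikitin}. The proofs of \cite[Theorems 3.3, 3.4]{Nikitin} infer it from a rank condition that holds for every manipulator $\ddot x=f(x,\dot x)+u$. The rays do agree for the harmonic oscillator \cite{PBGM}. On the other hand, extremals of nonlinear planar systems are known to fold and overlap \cite{BP}, \cite{SL}, for example for the pendulum \cite{CAR}. Switching curves for nonlinear springs are constructed in \cite{LM}, \cite{Kuben}. For weak actuators, averaging gives the leading term of the minimum time \cite{BoPo}, and \cite{Ovseevich} gives the asymptotic number of switchings for the pendulum. Agreement of the rays depends on a bounded correction to that leading term, and we know of no earlier sharp criterion for it.

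This paper gives such a criterion for the manipulators $\ddot x+g(x)=u$, $|u|\le k$, where $g$ has positive stiffness and regular growth of order $q\ge1$, see (\ref{growth}). Normalize the period of small oscillations to $2\pi$, and let $p$ be the infimum of the periods of all free oscillations. For small $k$, the rays from small level curves of a nondegenerate strict Lyapunov function agree everywhere if
$$
p>2\pi-4 .
$$
If $p<2\pi-4$, then a source whose rays agree must have size at least $ck$, and for $q=1$ this order is attained (Theorem \ref{small}). For $q>1$ and any $k$, no small source works, and the sources that do work, if any, form a single nested family (Theorem \ref{hard}). All these manipulators satisfy the rank condition and are globally stabilized by $u=-k\tanh\dot x$. Thus the limitation belongs to the design, and it appears without any saddle or other obstacle to stabilization.

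\section{PRELIMINARIES}

We study the system
\begin{equation}\label{system}
\dot x_1=x_2,\qquad \dot x_2=-g(x_1)+u,\qquad |u|\le k .
\end{equation}
Throughout, $g\in C^\infty({\rm R})$, $g(0)=0$, $g'(0)=1$, and for some $q\ge1$ and $c>0$
\begin{equation}\label{growth}
g'(x)\ge c(1+|x|)^{q-1},\qquad |g^{(j)}(x)|\le C_j(1+|x|)^{q-j}\quad (j\ge1).
\end{equation}
Up to a change of the time unit, this covers every polynomial with $g(0)=0$ and $g'>0$. All constants may depend on $g$. We write $A\asymp B$ when $A/B$ lies between two positive constants.

Let $G(x)=\int_0^xg$. The free oscillation of energy $e>0$ has turning points $-a_-(e)$ and $a_+(e)$, width $D=a_++a_-$, and period $P(e)$. From (\ref{growth}) and the convexity of $G$,
\begin{equation}\label{scales}
\begin{gathered}
xg(x)\asymp G(x),\qquad |x^jg^{(j)}(x)|\le C_j'|g(x)|,\\
a_\pm\asymp D\asymp\min\{e^{1/2},e^{1/(q+1)}\},\qquad P\asymp D/\sqrt e .
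\end{gathered}
\end{equation}
So $P$ is bounded, $P(0+)=2\pi$, and $p=\inf P$ is positive exactly when $q=1$.

Reverse time and put $z=(x,y)=(x_1,-x_2)$. The system keeps its form, and the extremal equations of \cite{Nikitin}, with covector $\nu=(\nu_1,\sigma)\ne0$, become
\begin{equation}\label{ray}
\dot x=y,\qquad \dot y=-g(x)+k\sgn\sigma,\qquad
\dot\nu_1=g'(x)\sigma,\qquad \dot\sigma=-\nu_1 .
\end{equation}
The zeros of $\sigma$ are the switchings, and they divide a solution into arcs. They are simple, and by Sturm's theorem they never cease. Solutions are unique, exist for all times and depend continuously on the initial data. They conserve the number $h$ defined by
\begin{equation}\label{ham}
kh=\langle\nu,\dot z\rangle=\nu_1y-\sigma g(x)+k|\sigma| .
\end{equation}

\begin{definition}
A source is a compact set $B$, bounded by a smooth simple closed curve around the origin, whose outer unit normal $\nu$ satisfies $h>0$ everywhere on $\partial B$. Its rays are the solutions of (\ref{ray}), $t\ge0$, with these initial data. The source is consistent if no point outside $B$ is visited by the rays both with $\sigma>0$ and with $\sigma<0$.
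\end{definition}

For $B=\{V\le\varepsilon\}$ the condition $h>0$ says that $V$ can be strictly decreased on $\partial B$ along (\ref{system}), as assumed in \cite[Theorem 3.3]{Nikitin}. Consistency is the weakest form of the hypothesis that the control is a function of the state, since it asks nothing where $\sigma=0$.

Let $T(z)$ be the least time in which $z$ can be reached from $B$. It is finite: the control $k\sgn y$ raises the energy to any level, and the free motion does the rest. For $z\notin B$ a fastest trajectory exists, and by the maximum principle it is an initial piece of a ray \cite{LM}. The function $T$ is lower semicontinuous by compactness. It is upper semicontinuous because, by $h>0$, each point of $\partial B$ is reached from the interior of $B$ in arbitrarily short time.

Put $n(\psi)=(\cos\psi,\sin\psi)$ and $\nu^\perp=(-\sigma,\nu_1)$.

\begin{definition}
A source is $N$-regular if it is convex and its support function $kH(\psi)$ satisfies $H+H''>0$ and $|H|+|H'|+|H''|\le N$.
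\end{definition}

The ray $z(\psi,t)$ of such a source starts at $k(Hn+H'n^\perp)$ with $\nu=n(\psi)$. Hence, as $k\to0$,
\begin{equation}\label{hpsi}
h(\psi)=|\sin\psi|+H'(\psi)+O(k),\qquad h'(\psi)=O(1).
\end{equation}
Derivatives in $\psi$ are understood as one-sided at multiples of $\pi$. Let $Q=\nu_1\partial_\psi\sigma-\sigma\partial_\psi\nu_1$. Then
\begin{equation}\label{jacobi}
\partial_\psi z=\rho\,\nu^\perp,\qquad \dot Q=\rho\,g''(x)\sigma^3,\qquad
[\rho]=2kQ/|\nu_1|^3,
\end{equation}
where $\rho$ is constant on each arc and $[\rho]$ is its jump at a switching. Initially $\rho=k(H+H'')$ and $Q=1$. Indeed, $\nu^\perp$ solves the variational equation on each arc, and the formula for $\dot Q$ follows by differentiation. A switching time has $\psi$-derivative $Q/\nu_1^2$, and $\dot y$ jumps there by $-2k\sgn\nu_1$, which gives $[\rho]$.

The Jacobian of $z(\psi,t)$ equals $-\rho kh$. Liouville's theorem, which is invoked in \cite{Nikitin}, keeps it constant along an arc but does not control its jumps.

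\section{CONDITIONS FOR CONSISTENCY}

Our negative results rest on the following necessary condition.

\begin{theorem}\label{optimal}
If a source is consistent, then $T(z(t))=t$ for each of its rays and all $t\ge0$.
\end{theorem}

{\bf Proof.} First we show that no ray returns to $B$. Suppose the first return occurs at time $t_1>0$, at a point with outer normal $n=(n_1,n_2)$. On the arriving arc $\langle n,\dot z(t_1)\rangle\le0$. Since $h>0$ on $\partial B$, the control $u=\pm k$ of this arc satisfies $n_2u<0$. As $t\uparrow t_1$, the fastest rays to $z(t)$ have durations tending to zero, so their final covectors tend to $n$. Their control is therefore $-u$, which contradicts consistency.

Now suppose $T(z(t))<t$. This inequality persists at later times, so we may take $t$ to be a switching time. Consider fastest rays to $z(t-s)$ and to $z(t+s)$, and let $s\downarrow0$. By consistency we obtain in the limit two fastest rays to $z(t)$, one ending with $\sigma\ge0$ and one with $\sigma\le0$. By consistency again, one of them ends with $\sigma=0$.

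For that ray and for the given one, (\ref{ham}) yields $\nu_1y>0$ at the point $z(t)$. So their covectors there are positive multiples of each other, and the two rays coincide backward in time. Hence the given ray meets $\partial B$ at the positive time $t-T(z(t))$, which we have excluded.

{\bf Q.E.D.}

\medskip

We follow the rays by their returns to the half-axis $\Gamma=\{x=0,\ y>0\}$. At a crossing of $\Gamma$ put
$$
e=\frac{y^2}{2},\qquad \xi=\int_0^e\frac{ds}{2kD(s)}\asymp\frac{e}{kD(e)},\qquad
m=\frac{2D(e)\,\sigma}{y}.
$$
We also regard $P$ as a function of $\xi$. The next theorem says that $\xi$ counts the turns and that $m-hP$ is an adiabatic invariant.

\begin{theorem}\label{return}
For each $M>1$ there are $\xi_*$ and $C$, independent of $k>0$, with the following property. Let a solution of (\ref{ray}) cross $\Gamma$ at time $t$ with
$$
\xi\ge\xi_*,\qquad 1/M\le m\le M,\qquad 0\le h\le M .
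$$
Then it switches once in $x>0$, once in $x<0$, and returns to $\Gamma$ with
\begin{align}
\bar\xi&=\xi+1+\alpha(\xi)+h^2r_1,\label{xi}\\
\bar m-hP(\bar\xi)&=m-hP(\xi)+r_2,\label{m}\\
\bar t&=t+P(\xi)(1+\beta(\xi))+hr_3 .\label{t}
\end{align}
The functions $\alpha,\ \xi\alpha',\ \beta,\ \xi\beta'$ are bounded by $C/\xi$. The functions $r_i(\xi,m,h)$, $\xi\partial_\xi r_i$, $\partial_mr_i$, $\partial_hr_i$ are bounded by $C/\xi^2$. Moreover,
\begin{equation}\label{Pxi}
|P_\xi|\le CP/\xi,\qquad |P_{\xi\xi}|\le CP/\xi^2 .
\end{equation}
For $h=0$ the control is $k\sgn y$.
\end{theorem}

{\bf Proof.} Fix an energy $e_0$ and let $D_0=D(e_0)$. Take $e_0$, $D_0$ and $D_0/\sqrt{e_0}$ as units of energy, length and time, and multiply the form $\nu_1dx+\sigma dy$ by $D_0/e_0$. This preserves (\ref{ray}), $\xi$, $m$ and $hP$. It replaces $k$ by $kD_0/e_0\asymp1/\xi(e_0)$, and multiplies $h$ by the bounded factor $D_0/\sqrt{e_0}$. We may therefore work near $e=1$ with $k$ small. In this proof $O(1)$ denotes a smooth function whose derivatives of each order are bounded independently of $e_0$.

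The motion with control $\pm k$ conserves $E_\pm=y^2/2+G(x)\mp kx$. In $x\ge0$, let $t_+(z)$ be the time elapsed since leaving the axis $x=0$ with control $+k$. Let $t_-(z)$ be the time needed to reach that axis with control $-k$.

Near the turning point $(a_+,0)$ both times are $O(1)$ as functions of $(x,y,k)$, and $\partial_yt_\pm$ are bounded along the whole arcs. Indeed, on $[a_+/3,2a_+]$ the rescaled force is bounded below and has bounded derivatives, by (\ref{scales}). On $[0,a_+/2]$ the time is the integral of $(2(E_\pm\pm kx-G(x)))^{-1/2}$. There $G\le e/2$ by convexity, so the integral is uniformly smooth in $E_\pm$ and $k$.

The same holds in $x\le0$. In particular $a_\pm$ and $P$ are $O(1)$, which gives (\ref{Pxi}) because $\partial_\xi=2kD\,\partial_e$. If $\tau_+(e)$ is the time that a free oscillation spends in $x>0$, then near the turning point
\begin{equation}\label{S}
S:=t_++t_-=\tau_+\big(y^2/2+G(x)\big)+k\,O(1).
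\end{equation}

Along an arc, $dE_\pm$ and $dt_\pm$ are independent solutions of the adjoint equation. By (\ref{ham}), before and after the switching we have
$$
\nu=\lambda\,dE_++kh\,dt_+,\qquad \nu=\lambda^*dE_--kh\,dt_- ,
$$
with constants $\lambda,\lambda^*$. These are the values of $\sigma/y$ on the axis, so $\lambda=m/2D$.

On the first arc $\sigma=\lambda y+kh\,\partial_yt_+$ can vanish only where $|y|\le Ck$. There $\dot\sigma=-\lambda(g-k)-kh\,\partial_xt_+<0$. So there is exactly one zero, and the implicit function theorem, applied to $\sigma=0$, $E_+=e$, places it at
$$
y=kh\,O(1),\qquad x=a(e,k)+k^2h^2O(1).
$$
Here $a(e,k)=a_+(e)+k\,O(1)$ solves $G(a)-ka=e$. The next arc has $E_-=e+2kx$. Continuity of $\nu_1$ gives
$$
\lambda^*(g+k)=\lambda(g-k)+kh\,\partial_xS .
$$
Using (\ref{S}) and $a_+'=1/g(a_+)$, we get
$$
\lambda^*=\lambda\big(1-2ka_+'(e)\big)+kh\,\tau_+'(e)+k^2O(1).
$$
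The argument used for the first arc now shows that $\sigma$ has no further zero before the axis. By (\ref{S}), the duration of this half-turn is $\tau_+(e)+k\,O(1)$ and differs from its value for $h=0$ by $k^2h\,O(1)$.

The half-turn in $x<0$ is symmetric. Composing the two, we obtain
\begin{align*}
\bar e&=e+2kD(e)+k^2\alpha_1(e,k)+k^3h^2O(1),\\
\bar\lambda&=\lambda\big(1-2kD'(e)\big)+kh\,P'(e)+k^2O(1),\\
\bar t-t&=P(e)+k\beta_1(e,k)+k^2h\,O(1),
\end{align*}
where $\alpha_1$ and $\beta_1$ are $O(1)$. The first line gives (\ref{xi}). The first two give
$$
\bar m=2\bar\lambda D(\bar e)=m+2khDP'(e)+k^2O(1)=m+h\big(P(\bar e)-P(e)\big)+k^2O(1),
$$
which is (\ref{m}). The third gives (\ref{t}), since the unit of time is comparable to $P$.

{\bf Q.E.D.}

\medskip

We shall use two consequences. First, along successive turns $\xi_j\ge\xi_0+j/2$ if $\xi_*$ is large, so
\begin{equation}\label{sum}
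\sum_j\xi_j^{-2}=O(1/\xi_0).
\end{equation}
Second, take the control $\theta k\sgn y$ with $0\le\theta\le1$, and apply the theorem with $h=0$ and $\theta k$ in place of $k$. By continuity in $\theta$, from a point $\xi\ge\xi_*$ of $\Gamma$
\begin{equation}\label{reduced}
\text{all of }[\xi,\ \xi+1+\alpha(\xi)]\text{ is reached within time }P(\xi)(1+C/\xi).
\end{equation}

The first turns, to which Theorem \ref{return} does not apply, are governed by the harmonic oscillator. It is convenient to choose a large representative of the angle $\psi$.

\begin{theorem}\label{start}
Fix $N$. Let $R$ be large and $k<k_0(N,R)$. A solution of (\ref{ray}) that starts at $kz_0$, $|z_0|\le N$, with $\nu=n(\psi)$, $R\le\psi\le R+4\pi$, has a crossing of $\Gamma$ at which, up to errors $O(1/R)$,
\begin{equation}\label{initial}
t=\psi-\frac\pi2,\qquad
4\xi=\langle z_0,n(\psi)\rangle+\int_{\pi/2}^\psi|\sin s|\,ds,\qquad
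m=4,\qquad P=2\pi .
\end{equation}
For the rays of an $N$-regular source, $\rho>0$ up to this crossing, and at the crossing $\rho/2D=1/4+O(1/R)$ and $dm/d\psi=O(1)$. The implied constants do not depend on $R$ or $k$.
\end{theorem}

{\bf Proof.} Divide $z$ by $k$. The control bound becomes $1$, and the spring becomes $g(kx)/k$, which tends to $x$ in $C^2$ on compact sets. The switchings are transversal. So for fixed $R$ the data at a transversal crossing with $\sigma\neq0$, and their derivatives in $\psi$, converge uniformly to those of the linear spring. So do $\rho$ and $Q$ on corresponding arcs. In particular $Q\to1$, and $\rho$ increases from its positive initial value. It remains to check the formulas for $g(x)=x$, $k=1$.

In that case $\nu=n(\phi)$ with $\phi=\psi-t$. We have $\frac{d}{dt}\langle z,\nu\rangle=|\sin\phi|$ and $h=\langle z,\nu^\perp\rangle+|\sin\phi|$. Hence
$$
z=A\,n(\phi)+(h-|\sin\phi|)\,n(\phi)^\perp,\qquad
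A=\langle z_0,n(\psi)\rangle+\int_\phi^\psi|\sin s|\,ds .
$$
Near $\phi=\pi/2$ we have $A=2R/\pi+O(1)$. So the equation $x=0$ has a simple root $\phi=\pi/2+O(1/R)$. At this root $y=A+O(1/R)$, $D=2y$, $\xi=y/4$ and $m=4\sin\phi$, which proves (\ref{initial}). For an $N$-regular source, implicit differentiation gives $d\phi/d\psi=O(1/R)$. Finally, there have been $R/\pi+O(1)$ switchings, so $\rho=2R/\pi+O(1)$ by (\ref{jacobi}).

{\bf Q.E.D.}

\medskip

By (\ref{m}), (\ref{sum}) and (\ref{initial}), at all later crossings
\begin{equation}\label{invariant}
m=4+h(P-2\pi)+O(1/R),
\end{equation}
as long as $m$ has stayed in $[1/M,M]$. The main term vanishes when the period drops to $2\pi-4/h$. This turns out to be the exact threshold.

\begin{theorem}\label{criterion}
For all $N,\delta>0$ there is $k_0>0$ such that the following holds for $k<k_0$ and every $N$-regular source. Let $h_{\max}$ be the maximum of $h$ over its rays.
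\begin{itemize}
\item[i.] If $p\ge2\pi-4/h_{\max}+\delta$, then each point outside the source is visited by exactly one ray, exactly once.
\item[ii.] If $p\le2\pi-4/h_{\max}-\delta$, then the source is not consistent.
\end{itemize}
\end{theorem}

{\bf Proof.} i. By (\ref{hpsi}) the mean of $h$ is $2/\pi+O(k)$, so $h_{\max}>1/2$. The main term of (\ref{invariant}) is bounded above, and it is at least $4-h_{\max}(2\pi-p)\ge\delta/2$. Choose $M$ accordingly, then $R$ large, then $k$ small. By induction, Theorem \ref{return} applies to all turns of all rays after the crossing (\ref{initial}). In particular $|z(\psi,t)|\to\infty$ as $t\to\infty$, uniformly in $\psi$.

At a crossing of $\Gamma$ we have $de/d\psi=\langle dE_+,\rho\nu^\perp\rangle=\rho kh$. For the $j$-th crossing put
$$
v_j=\frac1h\,\frac{d\xi_j}{d\psi}=\frac{\rho}{2D},\qquad
w_j=\frac{d}{d\psi}\big(m_j-hP(\xi_j)\big).
$$
Then $|dm_j/d\psi|\le C(1+|v_j|+|w_j|)$. Differentiate (\ref{xi}) and (\ref{m}) in $\psi$. The derivative of $h^2r_1$ is divisible by $h$, so
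$$
|v_{j+1}-v_j|+|w_{j+1}-w_j|\le C\xi_j^{-2}\,(1+|v_j|+|w_j|),
$$
however small $h$ may be. Theorem \ref{start} gives $v_0=1/4+O(1/R)$ and $w_0=O(1)$. By (\ref{sum}), $v_j=1/4+O(1/R)$ for all $j$. So $\rho>0$ on all arcs with control $+k$ if $R$ is large. Replacing $z,\nu,g(x)$ by $-z,-\nu,-g(-x)$ gives the same for control $-k$.

Put $z(\psi,t)=\exp(t)\,z(\psi,0)$ and $\nu=n(\psi)$ for $t<0$, and regard $(\exp t,\psi)$ as polar coordinates. We obtain a proper map of the plane which takes the unit disk homeomorphically onto the source. Away from the center it is locally Lipschitz. At any such point, all limits of its Jacobian matrices lie in the set
$$
\{(\rho\nu^\perp,\ b):\ \rho>0,\ \langle\nu,b\rangle>0\},
$$
which is convex and consists of invertible matrices. Clarke's theorem \cite{Clarke} states that a Lipschitz map has a Lipschitz local inverse if the convex hull of these limits contains no singular matrix. So our map is a proper local homeomorphism of the plane, hence a covering, hence a homeomorphism.

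\smallskip

ii. Suppose that there are consistent sources satisfying the hypothesis along a sequence $k\to0$. Passing to a subsequence, $H\to H_*$ in $C^1$. Then $h\to h_*=|\sin\psi|+H_*'\ge0$, and $\int_0^{2\pi}h_*=4$. Choose $p_1$ with $p<p_1<2\pi-4/\max h_*$, and let $e_1$ be the least energy with $P(e_1)=p_1$. The periodic function
$$
\mu(\psi)=4+h_*(\psi)(p_1-2\pi)
$$
is negative somewhere, and its integral over a period is $4p_1>0$. Take a maximal interval on which $\mu\le0$ and which contains a point where $\mu<0$. It is shorter than $2\pi$, and $h_*>0$ at its ends. Enlarging it slightly, we find $\psi_1<\psi_2<\psi_1+2\pi$ with
\begin{equation}\label{pair}
\mu(\psi_1),\ \mu(\psi_2)>0,\qquad \int_{\psi_1}^{\psi_2}\mu<0,\qquad
0<d_*:=\frac14\int_{\psi_1}^{\psi_2}h_*<1 .
\end{equation}

Choose $M$ according to $N$ and $\mu(\psi_i)$, then $R$ large, then $k$ small. Shift both angles by the same multiple of $2\pi$ into $[R,R+4\pi]$. Starting from the crossings (\ref{initial}), follow the two rays for equal numbers of turns, until the first crosses $\Gamma$ with energy at least $e_1$. Let $\xi^{(i)},t^{(i)}$ be their crossing data, and put
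$$
d=\xi^{(2)}-\xi^{(1)},\qquad s=t^{(2)}-t^{(1)} .
$$
Initially $d=d_*+O(1/R)$ and $s=\psi_2-\psi_1+O(1/R)$.

While $|d|\le2$, both energies are at most $e_1+O(k)$, so $P\ge p_1-O(k)$. Then (\ref{invariant}) keeps $m$ above $\mu(\psi_i)/2$, and Theorem \ref{return} applies. With $\xi=\xi^{(1)}$, formulas (\ref{xi}), (\ref{t}) and (\ref{Pxi}) give
$$
\bar d=d+O(\xi^{-2}),\qquad \bar s=s+P_\xi d+O(\xi^{-2}),\qquad
P(\bar\xi)=P(\xi)+P_\xi+O(\xi^{-2}).
$$
Thus $d$ and $s-Pd$ change by $O(\xi^{-2})$ in one turn, and by $O(1/R)$ in all. At the end $0<d=d_*+O(1/R)<1$ and
$$
s=\psi_2-\psi_1+(p_1-2\pi)d_*+O(1/R)=\frac14\int_{\psi_1}^{\psi_2}\mu+O(1/R)<0,
$$
with margins independent of $k$. So the second ray has reached a higher energy at an earlier time.

Now $\xi\asymp1/k$. The next crossing of the first ray occurs at $\xi^{(1)}+1+O(k)$, at time $t^{(1)}+p_1+O(k)$. By (\ref{reduced}), the same point is reached from the crossing of the second ray by time $t^{(2)}+p_1+O(k)$, which is earlier. This contradicts Theorem \ref{optimal}.

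{\bf Q.E.D.}

\medskip

In case i the design does what it is meant to do. The unique ray through a point is the fastest one, and $T$ has the continuous differential $\nu/kh$ outside $B$. The control is ambiguous only where $\sigma=0$. Hence $T$ decreases at unit rate along every Filippov solution of the closed loop (\ref{system}), until the solution reaches $B$.

We now turn to the small sources used in \cite{Nikitin}.

\begin{theorem}\label{small}
There are $k_0,c,C>0$, depending only on $g$, such that the following holds for $k<k_0$.
\begin{itemize}
\item[i.] Let $p>2\pi-4$. Let $V$ be a smooth function near the origin, with a nondegenerate minimum $V(0)=0$, whose small sublevel sets are sources. Then $\{V\le\varepsilon\}$ is consistent for all sufficiently small $\varepsilon>0$.
\item[ii.] Let $p<2\pi-4$. Then no source contained in the disk $|z|\le ck$ is consistent.
\item[iii.] Let $q=1$. Then some source contained in the disk $|z|\le Ck$ is consistent.
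\end{itemize}
\end{theorem}

{\bf Proof.} i. For fixed $k$ and small $\varepsilon$ the set $\{V\le\varepsilon\}$ is $1$-regular. By (\ref{ham}), $h_{\max}\to1$ as $\varepsilon\to0$. Apply Theorem \ref{criterion} with $\delta=(p-2\pi+4)/2$.

ii. Otherwise there are consistent sources of radius $o(k)$ along a sequence $k\to0$. Choose $p_1,\psi_1,\psi_2$ as in (\ref{pair}) for $H_*=0$. Every source, convex or not, has boundary points with outer normals $n(\psi_1)$ and $n(\psi_2)$. For the rays from these points, (\ref{initial}) holds with $z_0\to0$, and $h\to|\sin\psi_i|$. The argument after (\ref{pair}) uses only these two rays, so it gives the same contradiction.

iii. Here $p>0$. The function $2/\pi-|\sin\psi|$ has mean zero. So for small $\eta>0$ there is a smooth periodic $H$ with
$$
\big|\,|\sin\psi|+H'(\psi)-2/\pi\,\big|<\eta .
$$
Add a constant to $H$ so that $H>0$ and $H+H''>0$. For small $k$, by (\ref{hpsi}), $kH$ is the support function of a source with $2\pi-4/h_{\max}=O(\eta)$. Take $\eta$ so small that this is less than $p/2$, and apply Theorem \ref{criterion}.

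{\bf Q.E.D.}

\medskip

By the same formula (\ref{hpsi}), with error $O(k\theta^2)$, the copies $\theta B$, $0<\theta\le1$, of the last source are also sources. So it is a sublevel set of a control Lyapunov function. For linear growth and small $k$ the design can thus be saved, but when $p<2\pi-4$ only by a source that is not too small.

For faster growth the obstruction does not need a weak actuator. The second part of the next proof adapts the comparison of distance functions along rays that underlies Busemann functions \cite{Busemann}.

\begin{theorem}\label{hard}
Let $q>1$ and let $k>0$ be arbitrary.
\begin{itemize}
\item[i.] There is $r>0$ such that no source contained in the disk $|z|\le r$ is consistent.
\item[ii.] Of any two consistent sources, one contains the other, and the minimum time from the smaller is constant on the boundary of the larger. In particular, every small nonzero translation of a consistent source destroys consistency.
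\end{itemize}
\end{theorem}

{\bf Proof.} i. Let $z_*(t)$ solve (\ref{ray}) with $z_*(0)=0$ and $\nu(0)=(-1,0)$, so that $h=0$. By induction on the arcs, $y$ and $\sigma$ vanish together at the beginning of each arc. They solve the same linear equation, so they are proportional on it, and the control is $k\sgn y$. Each swing adds to the energy $k$ times its length, so the energy tends to infinity.

Take a late turn of $z_*$, and form a second trajectory by making the switching in $x>0$ earlier by a small time $s$. The derivative of $S=t_++t_-$ along the arc with control $+k$ is $2k\,\partial_yt_-$. At $y=0$ it equals $2k/(g+k)>0$. So the time saved is of order $s$, whereas the energy $e+2kx$ of the next arc drops by a positive amount $O(s^2)$. Make all later switchings at $y=0$.

Let $(\xi_j,t_j)$ and $(\tilde\xi_j,\tilde t_j)$, $j\ge0$, be the subsequent crossings of the two trajectories. Then
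$$
0<\xi_0-\tilde\xi_0\le Cs^2,\qquad t_0-\tilde t_0\ge cs .
$$
Both sequences obey (\ref{xi}) and (\ref{t}) with $h=0$. Since $\alpha'=O(\xi^{-2})$, it follows from (\ref{sum}) that $0<\xi_j-\tilde\xi_j\le C's^2$ for all $j$. Therefore
$$
t_j-\tilde t_j\ge cs-C''s^2\sum_iP(\xi_i)/\xi_i .
$$
The series converges, because $P\asymp\xi^{-(q-1)/(2q)}$ for large $\xi$ by (\ref{scales}). Fix $s$ so small that $t_j-\tilde t_j\ge cs/2$ and $\xi_j-\tilde\xi_j<1/2$ for all $j$.

Since $P(\tilde\xi_j)\to0$, one extra turn (\ref{reduced}) takes less than $cs/4$ for large $j$. So an interval $J\subset\Gamma$ around $z_*(t_j)$ is reached from the origin by time $t_j-cs/4$. Now take any sufficiently small source, and a ray of it with initial covector $(-1,0)$. By continuous dependence this ray crosses $J$ later than $t_j-cs/4$. The source contains the origin, so Theorem \ref{optimal} shows that it is not consistent.

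ii. Let $B_1,B_2$ be consistent, with minimum times $T_1,T_2$, and put $F=T_1-T_2$. Take points $z,z'$ outside both sources. By Theorem \ref{optimal}, $T_1$ grows at unit rate along a ray of $B_1$ through $z$. So this ray is unbounded and $F$ does not decrease along it. Likewise, $F$ does not increase along an unbounded ray of $B_2$ through $z'$.

Follow these rays to points $\zeta,\zeta'$ of the same large energy $e$. The free motion carries each of these points to the other within time $P(e)$. Hence
$$
F(z)\le F(\zeta)\le F(\zeta')+2P(e)\le F(z')+2P(e).
$$
Letting $e\to\infty$, we see that $F$ is constant outside $B_1\cup B_2$, and we may assume that the constant is nonnegative. If $B_1\not\subset B_2$, then some point of $\partial B_1$ lies outside $B_2$, and $F<0$ near it. So $B_1\subset B_2$, and $T_1=F$ is constant on $\partial B_2$. Finally, a compact set and a nonzero translate of it are never nested.

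{\bf Q.E.D.}

\medskip

As an illustration, Theorem \ref{hard} applies to every nonlinear polynomial spring with $g'>0$, in particular to Duffing's manipulator
$$
\dot x_1=x_2,\qquad \dot x_2=-x_1-x_1^3+u,\qquad |u|\le1 .
$$
Take $V=x_1^2+x_1x_2+x_2^2$ and the local feedback $u=x_1^3-x_2$, which gives $\dot V=-V$. All hypotheses of \cite[Theorem 3.3]{Nikitin} hold for small $\varepsilon$. Yet for every small $\varepsilon$ the construction in its proof prescribes both $u=1$ and $u=-1$ at some state.

Both sides of the threshold occur in the family
$$
g(x)=\omega^2x-(\omega^2-1)\tanh x,\qquad \omega>1 .
$$
Here $g'\le\omega^2$, so $P\ge2\pi/\omega$ by Sturm's theorem, and $P(e)\to2\pi/\omega$ as $e\to\infty$. Thus $p=2\pi/\omega$. By Theorem \ref{small}, for small $k$ the design with the same $V$ and small $\varepsilon$ succeeds in the whole plane if
$$
\omega<\frac{\pi}{\pi-2}=2.75\ldots,
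$$
and fails if the opposite strict inequality holds. We have not decided the case of equality, nor the case of linear growth when $k$ is not small.

\end{document}
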